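# Which Pairwise Losses Are Consistent for Ranking? A Characterization with Sharp Excess Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking models are commonly trained by applying a loss to differences of scores, and evaluated by the weight of the pairs they misorder. Convex losses have been known since 2010 to be inconsistent for this task. Which losses are consistent has remained open, because preferences may be cyclic and the risk then cannot be analyzed one pair at a time. We answer this question for all continuous losses that are bounded below and have limits at infinity. A loss is consistent exactly when it dominates the pairwise probabilities of a random ranking that can return the sorted order. For losses with one inflection, this reduces to the inequality $\varphi(t)+\varphi(-t)\ge1$ after normalization. The excess ranking risk is then at most $1/\varphi(0)\le2$ times the excess surrogate risk, for arbitrary preferences and any number of items, and this constant is optimal. In particular, a clipped convex loss is consistent exactly when the clipping level is at most twice its value at zero.

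## 1 INTRODUCTION

Learning from pairwise preferences is a basic task in information retrieval, reward modeling and medical prognosis. The usual approach is to learn a real-valued score and sort the items by it. The score is judged by its *pairwise disagreement*, the total weight of the preferences that it contradicts. Kendall's tau, the area under the ROC curve (AUC) and the concordance index are affine functions of such a risk.

Pairwise disagreement is discontinuous, so training replaces it by a continuous loss $\varphi$ of the score difference. The first thing to ask of this replacement is *consistency*: scores that nearly minimize the surrogate should rank nearly optimally. Duchi et al. (2010) showed that the hinge, logistic and exponential losses all fail this test. Calauzènes et al. (2012) extended the failure to every convex surrogate of the scores.

These results leave open which pairwise losses do pass the test. Many non-convex candidates are in use, including sigmoid, ramp and clipped logistic losses. In binary classification, Bartlett et al. (2006) settled the corresponding question by studying one input at a time. Their method stops working when preferences have cycles, since no score can then be right on every pair.

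This paper gives the characterization for ranking. Our contributions are as follows.

- Every consistent loss is bounded, and its optimal risk equals the optimal pairwise disagreement after normalization.
- We give necessary and sufficient conditions for consistency under acyclic preferences and under arbitrary preferences. A smooth, symmetric, strictly decreasing loss separates the two.
- For losses with one inflection, both conditions reduce to a single inequality. It is necessary even for complete rankings of five items.
- For every consistent loss with one inflection, we prove a linear excess risk bound with the optimal constant. It needs no assumption on the preferences and holds on infinite item spaces.

**Related Work**

The negative result of Duchi et al. (2010) holds even under a low-noise condition, and they also link consistency to the NP-hard feedback arc set problem. Ramaswamy and Agarwal (2016) show that consistent convex surrogates need a number of outputs quadratic in the number of items. Calauzènes and Usunier (2020) show that consistent surrogates of the scores must have unfavorable optimization landscapes.

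For the AUC, preferences are acyclic, and consistency is known for many losses (Gao and Zhou, 2015), including the sigmoid (Charoenphakdee et al., 2019). Bounds for more general preferences are obtained pair by pair (Clémençon et al., 2008; Mao et al., 2023; Mohri and Zhong, 2026). They compare with a rule that treats each pair separately, which leaves a non-vanishing gap when there are cycles.

Two positive facts follow from standard arguments, and we do not claim them. Ramp losses that dominate the zero-one loss are consistent. So are losses obtained by adding independent noise to finitely many scores (see McAllester and Keshet, 2011; Ustimenko and Prokhorenkova, 2020, for arguments of this kind). For the sigmoid on $n$ items, the second argument gives the constant $n!$. We reduce it to $2$.

## 2 SETTING AND BACKGROUND

### 2.1 Pairwise Disagreement

An *instance* is a finite measure $P$ on ordered pairs of distinct points of a standard Borel space $\mathcal X$. The pair $(x,x')$ means that $x$ is preferred to $x'$. The pairwise disagreement of a measurable score $f:\mathcal X\to\mathbb R$ is

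$$L(f)=\int \ell\big(f(x)-f(x')\big)\,dP,\qquad \ell(t)=1(t<0)+\tfrac12\,1(t=0),$$

and $L^\star=\inf_fL(f)$. Query-dependent ranking is included by taking $\mathcal X$ to be the set of query–item pairs. The concordance index corresponds to the law of two independent covariates given that the first has the larger response. Even this case can have cycles (Steinhaus and Trybuła, 1959).

A *finite instance* has $\mathcal X=[n]$ and weights $w_{ij}\ge0$. It is *acyclic* if the graph with an edge $i\to j$ whenever $w_{ij}>w_{ji}$ has no directed cycle. For a ranking $\pi$, we write $L(\pi)$ for the risk of any tie-free score that induces it. We call $\pi$ *compatible* with $f$ if it puts $i$ above $j$ whenever $f_i>f_j$. Then $L(f)$ is the average of $L(\pi)$ over the compatible rankings. In particular, $L(f)=L^\star$ if and only if all of them are optimal.

### 2.2 Pairwise Losses

A *loss* is a continuous function $\varphi:\mathbb R\to\mathbb R$ that is bounded below and has limits $\varphi(\pm\infty)\in(-\infty,+\infty]$. Its risk is

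$$R(f)=\int\varphi\big(f(x)-f(x')\big)\,dP,\qquad R^\star=\inf_fR(f).$$

A loss is *normalized* if $\varphi\ge0$, $\varphi(-\infty)=1$ and $\varphi(+\infty)=0$. Every normalized loss satisfies

$$R^\star\le L^\star. \tag{1}$$

To see this, take a measurable injection $u:\mathcal X\to[0,1]$. By dominated convergence, the average of $R(k^2f+ku)$ and $R(k^2f-ku)$ tends to $L(f)$ as $k\to\infty$.

### 2.3 Consistency

**Definition 2.1 (Consistency).** A loss is *consistent on an instance* if $R(f^k)\to R^\star$ implies $L(f^k)\to L^\star$. It is *consistent* if this holds on every finite instance.

On a finite instance $L$ takes finitely many values. Consistency there is therefore equivalent to the existence of $\gamma>0$ such that

$$R(f)\le R^\star+\gamma\quad\Longrightarrow\quad L(f)=L^\star. \tag{2}$$

Replacing $\varphi$ by $a\varphi+b$ with $a>0$ does not affect consistency. "After normalization" refers to such a change.

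## 3 CHARACTERIZATION OF CONSISTENT LOSSES

Our first result is that a consistent loss leaves the optimal value unchanged. All proofs are in the Appendix.

**Theorem 3.1 (Exactness).** *Let $\mathcal Q$ be the class of all finite instances, or that of all acyclic finite instances. If $\varphi$ is consistent on $\mathcal Q$, then it can be normalized, and after normalization $R^\star=L^\star$ on $\mathcal Q$.*

We now sort the losses into families $\mathrm A\subsetneq\mathrm B\subsetneq\mathrm C$ and the complement $\mathrm D$ of $\mathrm C$. Membership is understood after normalization.

- A: consistent losses with one inflection.
- B: all consistent losses.
- C: losses that are consistent on all acyclic finite instances.
- D: losses that fail on some acyclic finite instance.

### A. The Loss Has One Inflection

A loss *has one inflection* if it is non-increasing and non-constant, and if for some $m\in[-\infty,\infty)$ it is concave to the left of $m$ and convex to the right of $m$. This covers sigmoid-shaped losses, non-increasing convex losses and their clipped versions.

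A normalized loss is *balanced* if it is positive on $(-\infty,0]$ and

$$\varphi(t)+\varphi(-t)\ge1\qquad\text{for all }t. \tag{3}$$

For non-increasing losses, the positivity follows from (3).

**Theorem 3.2.** *For a loss with one inflection, the following are equivalent.*

1. *It can be normalized and is then balanced.*
2. *It is consistent on every instance, finite or not.*
3. *It is consistent on every acyclic finite instance.*
4. *It is consistent on every five-item instance of the form $w_{ij}=\mathbb P\{i\text{ is above }j\}$ for a random complete ranking.*

The last condition shows that the failures do not depend on a sparse choice of compared pairs. They already occur for Kendall's tau with fully observed rankings.

### B. The Loss Dominates a Noisy Sorting

**Definition 3.3 (Noisy sorting).** Let $\varphi$ be normalized and $f\in\mathbb R^n$. A *noisy sorting* of $f$ is a random ranking $\Pi$ of $[n]$ such that

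$$\mathbb P\{i\text{ is below }j\text{ in }\Pi\}\le\varphi(f_i-f_j)\qquad\text{for all }i\ne j.$$

This notion does not involve the preferences. Together with Theorem 3.1, the next result characterizes consistency for all losses.

**Theorem 3.4.** *A normalized loss is consistent if and only if, for every $n$, every $f\in\mathbb R^n$ and every compatible ranking $\pi$, some noisy sorting of $f$ has $\mathbb P\{\Pi=\pi\}>0$.*

*Moreover, for $\theta\in(0,1)$, the bound $\theta\,(L(f)-L^\star)\le R(f)-R^\star$ holds for all finite instances and scores if and only if one can always achieve $\mathbb P\{\Pi=\pi\}\ge\theta$.*

For example, any normalized loss that equals $1$ on $(-\infty,0]$ is consistent, by taking $\Pi=\pi$. Such a loss may have many inflections, so $\mathrm A\neq\mathrm B$.

### C. The Loss Is Balanced

**Theorem 3.5.** *A loss is consistent on all acyclic finite instances if and only if it can be normalized and is then balanced.*

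By Theorem 3.2, cycles impose no further condition on a loss with one inflection. For other losses they can. Write $\sigma(t)=1/(1+e^t)$ for the sigmoid loss.

**Proposition 3.6.** *The loss $\varphi(t)=\frac12[\sigma(t-25)+\sigma(t+25)]$ is analytic and strictly decreasing, and satisfies $\varphi(t)+\varphi(-t)=1$. It belongs to $\mathrm C$ but not to $\mathrm B$.*

The proof uses seven items. Obstructions of this type appear in the study of semiorders of dimension three (Rabinovitch, 1978) and of stochastically transitive models that are not mixtures of rankings (Shah et al., 2017).

### D. The Loss Fails without Cycles

Family D contains every unbounded loss, convex or not, and every normalized loss with $\varphi(0)<1/2$.

No fixed number of items detects all these failures. For $M\ge1$, consider $\min\{1,(1-t)_+\}+(-t-M)_+$. It dominates $\ell$. On at most $M+1$ items, an optimal ranking with unit gaps has risk $L^\star$, so the loss is consistent there. It nevertheless lies in D, because it is unbounded.

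## 4 EXCESS RISK BOUNDS

### 4.1 Reversing Random Blocks

By Theorem 3.4, a good bound requires a noisy sorting that often returns the sorted order. For the sigmoid, the familiar construction adds independent Gumbel noise to the scores. When the scores are close, it returns the sorted order with probability about $1/n!$.

We use a different random ranking with the same pairwise probabilities. With probability $1/2$, it keeps the sorted order. Otherwise it cuts the score axis into blocks of a random width and reverses the order inside each block. This rests on Pólya's (1949) representation of convex functions as mixtures of triangles, which Rahimi and Recht (2007) used for random binning. In general, the construction gives the following bound.

**Theorem 4.1.** *Let $\varphi$ be normalized. Suppose that a continuous convex function $q$ on $[0,\infty)$ satisfies $q(0)<1$ and*

$$1-\varphi(-t)\le q(t)\le\varphi(t)\qquad\text{for all }t\ge0. \tag{4}$$

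*Then on every instance $R^\star=L^\star$, and every score satisfies*

$$L(f)-L^\star\le\frac{R(f)-R^\star}{1-q(0)}.$$

In family A, the function $q$ can always be chosen to give the best possible constant.

**Theorem 4.2 (Sharp excess risk bound).** *Let $\varphi$ be balanced with one inflection. On every instance, every score satisfies*

$$L(f)-L^\star\le\frac{R(f)-R^\star}{\varphi(0)}\le2\,\big(R(f)-R^\star\big).$$

*The constant $1/\varphi(0)$ cannot be reduced, even on two items.*

### 4.2 Examples

**Clipped convex losses.** Let $\psi$ be convex and non-increasing, with $\psi(0)>0$ and $\psi(+\infty)=0$. For $c>0$, the loss $\min\{1,\psi/c\}$ is normalized and has one inflection. If $c>2\psi(0)$, it violates (3) at zero. If $c\le2\psi(0)$, then (3) holds: either one of its two terms is clipped, or $\psi(t)+\psi(-t)\ge2\psi(0)\ge c$ applies. The clipped loss is thus consistent exactly when $c\le2\psi(0)$.

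The table lists common cases. Its constants are optimal and refer to the normalized loss.

| Loss | Consistent | Constant |
|---|---|---|
| Any unbounded loss | no | – |
| Sigmoid, probit, arctangent | yes | $2$ |
| Shifted sigmoid $\sigma(t-a)$ | iff $a\ge0$ | $1+e^{-a}$ |
| Hinge clipped at $c$ | iff $c\le2$ | $\max(1,c)$ |
| Logistic clipped at $c$ | iff $c\le\log4$ | $\max(1,c/\log2)$ |
| Savage loss $\sigma(2t)^2$ | no | – |
| Generalized cross-entropy $1-\sigma(-t)^\kappa$, $0<\kappa<1$ | no | – |

The second row applies in particular to the sigmoid-smoothed concordance index (Chen et al., 2013; Chen et al., 2026), at any fixed temperature.

**Removing the noise from a stochastic ranker.** Let $Z_1,\dots,Z_n$ be i.i.d., and suppose that $Z_1-Z_2$ has a density that is non-increasing on $[0,\infty)$. This includes Gaussian noise and the Gumbel noise of the Plackett–Luce model. The loss $\varphi(t)=\mathbb P\{Z_1-Z_2>t\}$ lies in A, and its risk is $\mathbb E\,L(f+Z)$. Hence

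$$L(f)-L^\star\le2\,\big(\mathbb E\,L(f+Z)-L^\star\big).$$

Replacing such a stochastic ranker by plain sorting at most doubles its excess risk.

**Scope.** Our results compare with all measurable scores, and they do not give an efficient minimization algorithm. By Theorem 3.1, computing $R^\star$ for any consistent loss is the NP-hard feedback arc set problem (Karp, 1972). We do not know whether every loss in $\mathrm B\setminus\mathrm A$ admits a constant independent of $n$.

# Appendix

**Outline.** Appendix I treats Section 3 and Appendix II treats Section 4. Theorem 3.2 uses Theorems 3.5 and 4.2, neither of which depends on it.

## I PROOFS FOR SECTION 3

### I.1 Proof of Theorem 3.1

We show that consistency forces a minimum gap between consecutive scores, and then enlarge this gap by adding items. Shift $\varphi$ so that $\inf\varphi=0$.

**Step 1: a local inequality.** Apply (2) to the instance whose only positive weight is $w_{12}=1$. This gives

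$$\inf_{t\le0}\varphi(t)>0. \tag{5}$$

Hence there is $t_0$ with $\varphi(t_0)<\varphi(0)$. Choose $a>0$ so large that $a\varphi(t_0)+\varphi(-t_0)\le(a+1)\varphi(0)-2$. By continuity, there is $\rho>0$, depending only on $\varphi$, such that

$$a\varphi(t_0)+\varphi(u+v-t_0)\le a\varphi(u)+\varphi(v)-1\qquad\text{whenever }u,v\ge0,\ u+v\le\rho. \tag{6}$$

**Step 2: a minimum gap.** Take an instance in $\mathcal Q$ and any optimal ranking. Number the items $1,\dots,n$ from top to bottom. We claim that

$$R^\star=\inf\{R(f):f_i-f_{i+1}\ge\rho\text{ for all }i<n\}. \tag{7}$$

Fix $\delta>0$. For each $i<n$, add an item $b_i$, with weight $\delta a$ on $(i,b_i)$ and weight $\delta$ on $(b_i,i+1)$. Denote the new risks by $L_\delta$ and $R_\delta$.

The ranking $1,b_1,2,b_2,\dots,n$ satisfies all the new preferences, so $L_\delta^\star=L^\star$. If the original instance is acyclic, its optimal rankings respect every edge of its preference graph, so the new instance is acyclic too. In either case the new instance lies in $\mathcal Q$.

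Let $\gamma$ be its constant in (2), and take $f$ with $R_\delta(f)\le R_\delta^\star+\min(\gamma,\delta/2)$. Then $L_\delta(f)=L^\star$. The old pairs already contribute at least $L^\star$, so the new pairs contribute nothing. That is, $f_i>f_{b_i}>f_{i+1}$ for all $i<n$.

If $f_i-f_{i+1}\le\rho$, then by (6), moving $f_{b_i}$ to $f_i-t_0$ lowers $R_\delta$ by at least $\delta$. This is impossible, so all these gaps exceed $\rho$.

Since $\varphi\ge0$, the restriction of $f$ to $[n]$ has $R(f)\le R_\delta^\star+\delta/2$. Extending any fixed score arbitrarily to the new items shows that $\limsup_{\delta\to0}R_\delta^\star\le R^\star$. This proves (7).

**Step 3: large gaps.** Insert $k-1$ items with no preferences between each two consecutive items of the optimal ranking. The instance stays in $\mathcal Q$, the ranking stays optimal, and $R$ is unchanged. Applying (7) to this instance shows that (7) holds for the original one with $k\rho$ in place of $\rho$. Letting $k\to\infty$ gives

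$$R^\star=\varphi(+\infty)\sum_{i<j}w_{ij}+\varphi(-\infty)\sum_{i<j}w_{ji},$$

with the convention $0\cdot\infty=0$. The last sum equals $L^\star$.

The instance of Step 1 now gives $\varphi(+\infty)=\inf\varphi=0$. The acyclic instance $w_{12}=w_{21}=1$ gives $\varphi(-\infty)\le2\varphi(0)<\infty$. Finally, $\varphi(-\infty)>0$ by (5). Dividing by $\varphi(-\infty)$ normalizes the loss and yields $R^\star=L^\star$. ∎

### I.2 Proof of Theorem 3.2

Theorem 4.2 gives $1\Rightarrow2$. Clearly condition 2 implies conditions 3 and 4, and Theorem 3.5 gives $3\Rightarrow1$. It remains to prove $4\Rightarrow1$.

Shift $\varphi$ so that $\varphi(+\infty)=0$. If $\varphi(0)=0$, the constant score minimizes $R$ on every instance, which contradicts condition 4. If $\varphi(0)=\varphi(-\infty)$, condition 1 is immediate. We may therefore assume that $0<\varphi(0)<\varphi(-\infty)$.

Set $g(t)=\varphi(-t)-\varphi(t)$, which is non-decreasing. For $0\le s<t\le\infty$,

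$$g(s)=g(t)\quad\Longrightarrow\quad\varphi(s)=0\ \text{ and }\ \varphi(-s)=\varphi(-\infty). \tag{8}$$

Indeed, the hypothesis makes $\varphi$ constant on $(s,t)$ and on $(-t,-s)$. A flat piece in the concave part of a non-increasing function extends to $-\infty$, and one in the convex part extends to $+\infty$. So each of the two constant values is $0$ or $\varphi(-\infty)$. Comparing them with $\varphi(0)$ gives (8).

**Step 1: instances with two optimal rankings.** For $x\in[-1,1]$, define a skew-symmetric $5\times5$ matrix $K$ by

$$K_{14}=K_{25}=2+x,\qquad K_{12}=K_{45}=2-x,\qquad K_{34}=1,\qquad K_{24}=-1,$$

and $K_{ij}=2$ for the other pairs $i<j$. Put $w_{ij}=\frac12+\delta K_{ij}$, where $0<\delta\le1/80$.

These weights come from a random complete ranking, and so do their small skew-symmetric perturbations. To see this, mix the ranking $(i,j,\text{rest})$ equally with $(\text{rest reversed},i,j)$, as in McGarvey (1953). This gives $w_{ij}=1$ and leaves every other unordered pair at $\frac12$. Mixtures of these laws with the uniform law realize every $w$ with $w_{ij}+w_{ji}=1$ and $\sum_{i<j}|w_{ij}-\frac12|\le\frac12$.

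Every optimal ranking has item 1 first and item 5 last. The other items form the cycle $2\to3\to4\to2$, with strengths $2,1,1$. So for every $x$ there are exactly two optimal rankings,

$$\pi=(1,2,3,4,5)\qquad\text{and}\qquad\pi'=(1,4,2,3,5).$$

Write $R_x$ for the surrogate risk and $V(x)$ for its infimum. This infimum is unchanged if we restrict to scores compatible with $\pi$, and likewise for $\pi'$. Indeed, changing $K_{34}$ to $1\pm\eta$ makes either ranking the unique optimum. By (2), all near-minimizers of the perturbed risk are compatible with it. Since $\varphi\ge0$ and $w_{ij}\ge\frac14$, the perturbation changes the risk of every score by a factor in $[1-4\delta\eta,1+4\delta\eta]$. Now let $\eta\to0$.

**Step 2: the value does not depend on $x$.** We have $R_x(f)=R_0(f)-\delta xD(f)$, where

$$D(f)=\big[g(f_1-f_4)-g(f_1-f_2)\big]+\big[g(f_2-f_5)-g(f_4-f_5)\big].$$

Both brackets are non-negative for scores compatible with $\pi$, so $V$ is non-increasing. Both are non-positive for scores compatible with $\pi'$, so $V$ is non-decreasing. Thus $V$ is constant.

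Take scores $f^k$ compatible with $\pi$ such that $R_0(f^k)\to V$. Pass to a subsequence along which $f_i^k-f_j^k\to d_{ij}\in[0,\infty]$ for all $i<j$. All weights are positive, so the values $\varphi(\pm d_{ij})$ are finite. Since $R_1(f^k)\ge V$, both brackets tend to zero:

$$g(d_{14})=g(d_{12}),\qquad g(d_{25})=g(d_{45}). \tag{9}$$

**Step 3: the loss is bounded.** We must have $d_{24}>0$. Otherwise, replacing $f_3^k$ and $f_4^k$ by $f_2^k$ would give another minimizing sequence. Its terms would be compatible with a non-optimal ranking, contrary to consistency.

Hence either $d_{12}=\infty$ or $d_{12}<d_{14}$. In the second case, (8) and (9) apply. In both cases $\varphi(d_{12})=0$ and $\varphi(-d_{12})=\varphi(-\infty)$. The same holds for $d_{45}$. In particular $\varphi(-\infty)$ is finite, and we rescale it to $1$.

**Step 4: the loss is balanced.** Let $e(t)=\varphi(t)+\varphi(-t)$. At $x=0$,

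$$R_0(f)=\tfrac12\sum_{i<j}e(f_i-f_j)-\delta\sum_{i<j}K_{ij}\,g(f_i-f_j),$$

and the last term has absolute value at most $20\delta$. By Step 3 and monotonicity, $e(d_{ij})=1$ for the seven pairs that involve item 1 or item 5. With $E=e(d_{23})+e(d_{24})+e(d_{34})$, this gives

$$V\ge\tfrac12(7+E)-20\delta.$$

Now fix $t$. Keep the three middle scores of $f^k$, and give items 1 and 5 the scores $M+t$ and $M$. Letting $M\to\infty$ and then $k\to\infty$ gives

$$V\le\tfrac12\big(6+e(t)+E\big)+20\delta.$$

Thus $e(t)\ge1-80\delta$. Letting $\delta\to0$ proves (3). ∎

### I.3 Proof of Theorem 3.4

**Sufficiency.** If $\Pi$ is a noisy sorting of $f$, then on every instance with these items,

$$R(f)\ge\mathbb E\,L(\Pi)\ge L^\star+\mathbb P\{\Pi=\pi\}\,\big(L(\pi)-L^\star\big). \tag{10}$$

Together with (1), this gives $R^\star=L^\star$. If the probabilities can be taken at least $\theta$, averaging (10) over the compatible $\pi$ gives the stated bound.

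Suppose now that they are only positive, and that consistency fails. Then there is a sequence with $R(f^k)\to L^\star$ whose terms are all compatible with one non-optimal ranking $\pi$. Pass to a subsequence along which $f_i^k-f_j^k\to d_{ij}\in[-\infty,\infty]$ for all $i,j$.

The relation $|d_{ij}|<\infty$ is an equivalence, and its classes are intervals of $\pi$. In each class, pick an item $i_0$. The restriction of $\pi$ to the class is compatible with the score $i\mapsto d_{ii_0}$. Take a noisy sorting of this score that returns the restriction with positive probability.

Draw these sortings independently and concatenate them in the order of $\pi$. The result $\Pi$ equals $\pi$ with positive probability. It also satisfies $\mathbb P\{i\text{ is below }j\}\le\varphi(d_{ij})$ for all pairs; across classes, this holds because $\varphi(+\infty)=0$ and $\varphi(-\infty)=1$. Therefore $\lim_kR(f^k)\ge\mathbb E\,L(\Pi)>L^\star$, a contradiction.

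**Necessity.** For a ranking $\tau$, let $I^\tau$ be the vector with entries $I^\tau_{ij}=1(i\text{ is below }j)$ for $i\neq j$. Consider the polyhedron

$$\mathcal P=\operatorname{conv}\{I^\tau\}+\mathbb R_+^{n(n-1)}.$$

Any linear form bounded below on $\mathcal P$ has non-negative coefficients $w$, and its minimum is the value $L_w^\star$ of the instance $w$. So there is a finite set $\mathcal W$ of instances such that

$$\mathcal P=\{y:\langle w,y\rangle\ge L_w^\star\text{ for all }w\in\mathcal W\}.$$

Fix $f$ and a compatible $\pi$. Put $\Phi_{ij}=\varphi(f_i-f_j)$ and $y_\theta=(\Phi-\theta I^\pi)/(1-\theta)$. If $y_\theta\in\mathcal P$, then $\Phi\ge\theta I^\pi+(1-\theta)\,\mathbb E\,I^{\Pi'}$ coordinatewise, for some random ranking $\Pi'$. Mixing $\pi$ with $\Pi'$ then gives a noisy sorting with $\mathbb P\{\Pi=\pi\}\ge\theta$. The membership $y_\theta\in\mathcal P$ is equivalent to

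$$\theta\,\big(L_w(\pi)-L_w^\star\big)\le R_w(f)-L_w^\star\qquad\text{for all }w\in\mathcal W. \tag{11}$$

Let $\varphi$ be consistent. By Theorem 3.1, the right side of (11) equals $R_w(f)-R_w^\star\ge0$. When it vanishes, (2) makes $\pi$ optimal, so the left side vanishes too. Since $\mathcal W$ is finite, (11) holds for some $\theta>0$.

Finally, suppose that the stated bound holds with a given $\theta$. Then $\varphi$ is consistent, so $R_w^\star=L_w^\star$. Applying the bound to tie-free scores that induce $\pi$ and converge to $f$ gives (11) with that $\theta$. ∎

### I.4 Proof of Theorem 3.5

Suppose that $\varphi$ is consistent on acyclic instances. By Theorem 3.1 it can be normalized, and (5) gives positivity on $(-\infty,0]$. On the instance $w_{12}=w_{21}=1$, the identity $R^\star=L^\star=1$ gives (3).

Conversely, let $\varphi$ be balanced. Then $c=\inf_{t\le0}\varphi(t)$ is positive and $\varphi\ge c\,\ell$. Take an acyclic instance, and list each unordered pair once as $(i,j)$ with $w_{ij}\ge w_{ji}$. A topological order shows that $L^\star=\sum w_{ji}$. Writing $t_{ij}=f_i-f_j$, we get

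$$L(f)-L^\star=\sum(w_{ij}-w_{ji})\,\ell(t_{ij}).$$

By (3),

$$R(f)\ge\sum w_{ji}+\sum(w_{ij}-w_{ji})\,\varphi(t_{ij})\ge L^\star+c\,\big(L(f)-L^\star\big).$$

Consistency follows from (1). ∎

### I.5 Proof of Proposition 3.6

The identity $\sigma(t)+\sigma(-t)=1$ gives $\varphi(t)+\varphi(-t)=1$, so $\varphi\in\mathrm C$ by Theorem 3.5.

Take the items $\{0,2,3,4,5,6,8\}$ with scores $f_i=10i$. By Theorem 3.4, it suffices to show that $f$ has no noisy sorting. Suppose that $\Pi$ is one. For $i<j$, let $J_{ij}$ be the indicator that $j$ is below $i$. The two constraints on each pair have right sides summing to one, so both are equalities and $\mathbb E\,J_{ij}=\varphi(10(j-i))$.

Transitivity gives $J_{ij}+J_{jk}\le1+J_{ik}$ for $i<j<k$. Sum this inequality over the seven triples

$$024,\quad246,\quad468,\quad023,\quad235,\quad356,\quad568.$$

The result is $2S\le7+T$, where

$$S=J_{02}+J_{24}+J_{46}+J_{68}+J_{23}+J_{35}+J_{56},$$

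$$T=J_{04}+J_{26}+J_{48}+J_{03}+J_{25}+J_{36}+J_{58}.$$

Since $S$ and $T$ are non-negative integers, $S\le3+T$. However,

$$\mathbb E\,S\ge7\varphi(20)\ge\tfrac72\,\sigma(-5)>3.4,\qquad\mathbb E\,T\le7\varphi(30)\le7\sigma(5)<0.1,$$

which is a contradiction. ∎

## II PROOFS FOR SECTION 4

### II.1 Proof of Theorem 4.1

By (4), $q(t)\to0$ as $t\to\infty$. Being convex, $q$ is therefore non-negative and non-increasing. Put $\theta=1-q(0)\in(0,1]$. At $t=0$, (4) gives $\varphi(0)\ge\frac12$. We show that

$$R(f)\ge\theta L(f)+(1-\theta)L^\star. \tag{12}$$

If $q(0)=0$, then $q\equiv0$ and $\varphi\ge\ell$, so (12) holds. Assume from now on that $q(0)>0$.

Let $q''$ be the second derivative of $q$ on $(0,\infty)$, a non-negative measure. Since $q$ and its slope vanish at infinity, $q(t)=\int(h-t)_+\,q''(dh)$ for $t>0$. By continuity and monotone convergence, this also holds at $t=0$. Hence $h\,q''(dh)/q(0)$ is the law of a random width $H>0$, and

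$$q(t)=(1-\theta)\,\mathbb E\,(1-t/H)_+ .$$

Given $H$, draw $U$ uniformly from $[0,H)$, and cut $\mathbb R$ into the blocks $[U+kH,\,U+(k+1)H)$ for $k\in\mathbb Z$. Let $F:\mathbb R\to\mathbb R$ reflect each point about the midpoint of its block. The map $F$ strictly reverses the order within a block and strictly preserves it between blocks. Two points at distance $t$ share a block with probability $\mathbb E\,(1-t/H)_+$. For $t=s-s'$, it follows that

$$\theta\,\ell(t)+(1-\theta)\,\mathbb E\,\ell\big(F(s)-F(s')\big)=\begin{cases}q(t),&t>0,\\ 1/2,&t=0,\\ 1-q(-t),&t<0.\end{cases}$$

By (4), the right side is at most $\varphi(t)$ in all three cases. Take $s=f(x)$ and $s'=f(x')$, and integrate against $P$. Fubini's theorem gives

$$R(f)\ge\theta L(f)+(1-\theta)\,\mathbb E\,L(F\circ f).$$

Each $F\circ f$ is a measurable score, so $L(F\circ f)\ge L^\star$. This proves (12).

Taking the infimum in (12) and using (1) gives $R^\star=L^\star$. Subtracting this value from both sides of (12) gives the bound. ∎

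### II.2 Proof of Theorem 4.2

A bounded convex function on $\mathbb R$ is constant, so the inflection point $m$ is finite. Put $\bar\varphi(t)=1-\varphi(-t)$ for $t\ge0$. By (3), $\bar\varphi\le\varphi$ and $\varphi(0)\ge\frac12$. By Theorem 4.1, it suffices to find a continuous convex $q$ with $\bar\varphi\le q\le\varphi$ and $q(0)=1-\varphi(0)$.

**Case $m\ge0$.** The loss is concave on $(-\infty,0]$, so $q=\bar\varphi$ works.

**Case $m<0$.** Let $-s$ be a subgradient at $0$ of the convex restriction of $\varphi$ to $[m,\infty)$. Then

$$\varphi(t)\ge\varphi(0)-st\qquad\text{for all }t\ge m. \tag{13}$$

Define $\lambda(t)=1-\varphi(0)-st$ and $q=\max(\lambda,\bar\varphi)$, so that $q(0)=1-\varphi(0)$. By (13) and $\varphi(0)\ge\frac12$, we have $\lambda\le\varphi$ on $[0,\infty)$. Hence $\bar\varphi\le q\le\varphi$.

Applying (13) at $-t$ shows that $\bar\varphi\le\lambda$ on $[0,|m|]$. On $[|m|,\infty)$, the function $\bar\varphi$ is convex. Thus $q-\lambda=(\bar\varphi-\lambda)_+$ vanishes on the first interval, and is convex and non-negative on the second. It is therefore convex on $[0,\infty)$, and so is $q$.

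**Sharpness.** Take two items with $w_{12}=1$, $w_{21}=0$ and $f_1-f_2=-\varepsilon$. Then $L(f)-L^\star=1$, while $R(f)-R^\star=\varphi(-\varepsilon)$ tends to $\varphi(0)$ as $\varepsilon\downarrow0$. ∎
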